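# How many states does a power law need? Hidden Markov approximation of log Gaussian Cox process data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power-law autocorrelation in single-molecule photon data is commonly read as evidence of many conformation states. We ask how many. Our data are $T$ binned counts from a log Gaussian Cox process whose log-rate covariance is a mixture of exponentials decaying like $t^{-H}$. The autocorrelation can always be matched with $O(\log^2T)$ states. Under long memory, $0<H<1$, we show that the record itself requires polynomially many: a single test rejects all time-homogeneous hidden Markov models with fewer than $T^{(1-H)/4-\varepsilon}$ states. The exponent $(1-H)/4$ is exact for the number of states needed to make the two halves of the record conditionally independent. Conversely, a stationary model with $T^{O(1)}$ states reproduces the whole record within total variation $1/T$. For the covariance $(1+a|t|)^{-H}$ with $H>2$, the logarithm of the required number of states has exact order $(\log T)^{2/3}$. For $1\le H\le2$ our bounds do not match.

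## 1. Introduction

A Cox process is a Poisson process driven by a random arrival rate. In single-molecule biophysics the arrivals are photons, and the rate follows the conformation of a molecule. Two kinds of model compete to describe that rate: Markov chains on finitely many conformation states, and Gaussian processes with slowly decaying correlations [Kou and Xie (2004)].

Zhang and Kou (2010) developed kernel estimates of the autocorrelation function (ACF) in order to choose between these descriptions. For two proteins they found an apparent power law that three exponentials could not fit, and concluded that the conformation ranges over many states. They left the treatment of long-range dependent rates and the use of high-order correlations as open problems.

In this article we study the question behind their analysis. If the photons follow their power-law model, how many states does a Markov description need, and how many can be certified from one record? The answer depends on both the range of dependence and the correlations of high order.

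Earlier approximations of power-law memory concern the covariance or the linear dynamics. A sum of $O(\log^2T)$ exponentials approximates a power law to polynomial accuracy [Beylkin and Monzón (2010)]. Such sums underlie the Markovian approximations of fractional processes [Carmona, Coutin and Montseny (2000); Bayer and Breneis (2023)]. These approximations have real-valued states, and rounding each coordinate to polynomial accuracy uses on the order of $\log^3T$ bits. Matrix products of polynomial size are known to approximate critical quantum chains [Verstraete and Cirac (2006)], but their entries need not be probabilities.

In the other direction, the number of states is bounded below by a Hankel rank [Gilbert (1959)]. Its logarithm is bounded below by the mutual information between past and future [Crutchfield and Feldman (2003)], which can diverge under long memory [Li (2006); Marzen and Crutchfield (2016)]. To our knowledge, these ideas have not given the order of the number of bits needed to imitate a power-law record of given length.

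We find this order for two ranges of the decay exponent $H$. Under long memory it is $\log T$: the number of states lies between the fourth root of the Fano factor, up to a factor $T^{o(1)}$, and a fixed power of $T$. For Zhang and Kou's covariance with $H>2$ it is $(\log T)^{2/3}$. Their two log Gaussian examples, $H=0.5$ and $H=6$, therefore behave very differently, although both have a power-law ACF.

Section 2 describes the models. Section 3 gives lower bounds for the number of states, and Section 4 constructs finite-state approximations. Section 5 discusses what remains open. All proofs are in the supplement that follows it.

## 2. The model and the number of states

### 2.1. The arrival rate

We use the discrete skeleton of Zhang and Kou (2010, Section 4), in which the rate is constant on each bin, and take the bin width as the unit of time. Given a centered stationary Gaussian sequence $W$ with covariance $\gamma$, the counts are independent with
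$$
Y_t\sim\mathrm{Poisson}(\lambda_t),\qquad \lambda_t=M\exp(W_t).
$$
Let $\mu=EY_t$, and let $P$ be the law of $(Y_1,\dots,Y_T)$. The ACF of the rate is $C(t)=\mu^2(e^{\gamma(t)}-1)$.

**Assumption 1.** For some finite measure $\nu$ on $[0,1)$ and some $H>0$,
$$
\gamma(t)=\int r^{|t|}\,\nu(dr)\asymp(1+|t|)^{-H}.
$$

This says that relaxation is a superposition of exponential modes. It covers the Mittag-Leffler covariance of Kou and Xie (2004). One theorem will use the following special case.

**Assumption 2.** $\gamma(t)=(1+a|t|)^{-H}$ for some $a,H>0$.

### 2.2. Finite-state models

Let $\mathcal H_k$ be the set of laws of time-homogeneous hidden Markov models with at most $k$ states. The initial law, the transition matrix and the law of the count in each state are arbitrary. We call such a model a *stationary Poisson model* if the chain is stationary and each state emits Poisson counts at its own rate. Our lower bounds apply to all of $\mathcal H_k$, while our constructions are stationary Poisson models.

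The ACF alone cannot rule out a moderate number of states.

**Proposition 2.1.** *Under Assumption 1, there is a stationary Poisson model with $O(\log^2T)$ states whose mean rate is $\mu$ and whose ACF is within $1/T$ of $C(t)$ for $0\le t\le T$.*

This is essentially the classical approximation by exponential sums, and it serves as a benchmark.

## 3. Lower bounds for the number of states

### 3.1. Long-range dependent arrival rates

The state of a Markov model makes the past and the future independent. For even $T$, let $\delta_T(k)$ be the total variation distance from $P$ to the set of mixtures of $k$ laws, under each of which the two halves of the record are independent. Put
$$
\theta=(1-H)/4 .
$$

**Theorem 3.1.** *Suppose that Assumption 1 holds with $H<1$, and let $\varepsilon>0$. As $T\to\infty$,*
$$
\delta_T(k)\to1\quad\text{if }k\le T^{\theta-\varepsilon},\qquad
\delta_T(k)\to0\quad\text{if }k\ge T^{\theta+\varepsilon}.
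$$

The Fano factor of the total count has order $T^{1-H}$, so the threshold is its fourth root. The first assertion applies even to chains whose transitions and emissions vary with time.

The quantity behind this theorem is the common information of Wyner (1975). Its Gaussian formula is given by Satpathy and Cuff (2015), and Yu and Tan (2018) proved a strong converse for i.i.d. finite-valued pairs. Here there is a single pair, and the many time scales take the place of independent repetitions.

The event that separates $P$ from a competitor in Theorem 3.1 depends on that competitor. For inference we need one statistic that works against all of them.

**Theorem 3.2.** *Suppose that Assumption 1 holds with $H<1$. For every $\varepsilon>0$ there is a statistic $\hat k$ such that, as $T\to\infty$,*
$$
\sup_{k}\sup_{Q\in\mathcal H_k}Q(\hat k>k)\to0,\qquad P(\hat k\ge T^{\theta-\varepsilon})\to1 .
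$$

Thus $\hat k$ is a lower confidence bound whose validity requires no mixing, stationarity or detailed balance. It is constructed in Part C of the supplement.

### 3.2. High-order correlations

For faster decay we use correlations whose order grows with $T$. Let $m=\lfloor c_0(\log T)^{2/3}\rfloor$ and $t_i=\lceil me^{i/\sqrt m}\rceil$ for $1\le i\le m$. At time $\tau$ form two vectors indexed by the subsets $\alpha\subset\{1,\dots,m\}$:
$$
F_\tau=\Big(\prod_{i\in\alpha}Y_{\tau+1-t_i}\Big)_\alpha,\qquad
G_\tau=\Big(\prod_{i\in\alpha}Y_{\tau+t_i}\Big)_\alpha .
$$
Obtain $\bar F_\tau$ and $\bar G_\tau$ by replacing a vector with zero when its norm exceeds $T^{1/16}$. Let $\hat R$ be the average of $\bar F_\tau\bar G_\tau^\top$ over $\tau=j\lfloor\sqrt T\rfloor$, $1\le j<\lfloor\sqrt T\rfloor$. Let $\tilde k$ be the number of singular values of $\hat R$ above $T^{-1/16}$.

**Theorem 3.3.** *We have $\sup_k\sup_{Q\in\mathcal H_k}Q(\tilde k>k)=O(T^{-1/8})$. Under Assumption 2, for any $H>0$ and sufficiently small $c_0>0$,*
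$$
P(\tilde k=2^m)\to1 .
$$

Thresholding singular values is an established way to estimate a fixed order [Lehéricy (2019)]. The content of Theorem 3.3 is the rate at which the detectable rank grows.

## 4. Finite-state approximation of the record

### 4.1. Matching upper bounds

A Markov model must separate past from future at every instant, and its errors must remain small when accumulated over $T$ steps. Both requirements can be met with polynomially many states.

**Theorem 4.1.** *Suppose that Assumption 1 holds with $H\le2$. There is a constant $C$ such that, for all large $T$, some stationary Poisson model with at most $T^C$ states is within total variation $1/T$ of $P$.*

The construction has $O(\log T)$ time scales and uses, on average, a bounded number of bits for each. When $H>2$, the slow scales can be left empty most of the time.

**Theorem 4.2.** *Suppose that Assumption 1 holds with $H>2$. Then the conclusion of Theorem 4.1 holds with at most $\exp\{C(\log T)^{2/3}\}$ states.*

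Let $K(T)$ be the least $k$ for which some member of $\mathcal H_k$ is within total variation $1/2$ of $P$. Theorems 3.2, 3.3, 4.1 and 4.2 immediately give our main conclusion.

**Corollary 4.3.** *Under Assumption 1 with $H<1$,*
$$
T^{(1-H)/4-o(1)}\le K(T)\le T^{C}.
$$
*Under Assumption 2 with $H>2$,*
$$
\log K(T)\asymp(\log T)^{2/3}.
$$

No valid lower confidence bound can exceed the sizes in Theorems 4.1 and 4.2 with probability tending to one. Hence, in these two regimes, $\log\hat k$ and $\log\tilde k$ respectively have the best possible order.

### 4.2. Practical consideration

The results are asymptotic, and we have not optimized the constants. The statistic $\hat k$ is built from $M$ and $\gamma$, although its validity does not depend on their being correct. We do not claim that it can be computed efficiently. The approximating chains describe binned counts and need not satisfy detailed balance.

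## 5. Conclusion

A power-law ACF by itself forces at most $O(\log^2T)$ states. A long-memory log Gaussian record forces polynomially many, this can be certified from the record, and polynomially many suffice.

Two questions remain open. For $H<1$ we have found the exact exponent at a single instant, but not for the whole chain, where it may be larger. For $1\le H\le2$, under Assumption 2, we have shown only that $(\log T)^{2/3}\lesssim\log K(T)\lesssim\log T$.

## Supplement: Technical proofs

Constants may depend on $M$, $\gamma$ and $\varepsilon$, and $T$ is large. The *cut* $t$ lies between times $t$ and $t+1$.

### A. Spectral estimates

We have $\gamma(t)=(2\pi)^{-1}\int_{-\pi}^{\pi} f(\omega)e^{i\omega t}d\omega$, where
$$
f(\omega)=\int\frac{1-r^2}{(1-r)^2+4r\sin^2(\omega/2)}\,\nu(dr).
$$
This function is positive and strictly decreasing on $(0,\pi]$. Assumption 1 gives $\nu[1-x,1)\lesssim x^H$. It also gives $\nu[1-Bx,1-x/B]\gtrsim x^H$ for a large constant $B$ and small $x$.

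Differentiate the integrand, and apply Cauchy's estimate to its derivative on a disc of radius $\omega/10$. For $H\le2$ this yields
$$
-f'(\omega)\asymp\omega^{H-2}\ \text{ on }(0,\pi/2],\qquad
|f^{(m)}(\omega)|\le C_m\omega^{H-1-m}\ \text{ on }(0,\pi],\quad m\ge1. \tag{A.1}
$$
For $H<1$ we get $f(\omega)\asymp|\omega|^{H-1}$. The upper bound here uses only the upper bound on $\gamma$.

Put $r_j=1-2^{-j}$ and $\beta_{j,i}(t)=\binom ti2^{-ji}r_j^{t-i}$ for $i,j,t\ge0$. As a function of $t$, $\beta_{j,i}$ is unimodal, is at most 1, and has sum $2^j$. On the band $r_j\le r<r_{j+1}$, the binomial theorem gives
$$
r^t=\sum_{i\ge0}\{2^j(r-r_j)\}^i\beta_{j,i}(t),\qquad 0\le2^j(r-r_j)<\tfrac12. \tag{A.2}
$$

**Proof of Proposition 2.1.** The ACF $C(t)$ is also a mixture of geometric sequences, of order $t^{-H}$. Discard all but the first $O(\log T)$ bands. On each remaining band, use Gaussian quadrature with $O(\log T)$ nodes. By (A.2), this gives a sum $\sum_lc_lq_l^t$ of $O(\log^2T)$ terms, with $c_l\ge0$, that is uniformly within $1/(2T)$ of $C(t)$.

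Take a chain with one hub and one leaf for each term. Leaf $l$ has stationary probability $p$, staying probability $q_l$ and rate $(c_l/p)^{1/2}$. Choose the rate at the hub so that the mean is $\mu$. As $p\to0$, the ACF converges to $\sum_l c_lq_l^t$ for every $t\le T$. ∎

For a finitely supported sequence $\phi$, write $W(\phi)=\sum\phi_tW_t$ and $\|\phi\|^2=\operatorname{var}W(\phi)$. Call $\phi$ an *$\ell$-step* sequence if it is constant on consecutive blocks of length $\ell$.

**Lemma A.1.** *Let $H<1$.*

1. *For finitely supported $g$ with difference sequence $\nabla g$,*
$$\Big|\sum\phi_tg_t\Big|^2\lesssim|g|_1^{H}\,|\nabla g|_1^{2-H}\,\|\phi\|^2 .$$
2. *If $\psi$ is $\ell$-step with block values $c$, then $\|\psi\|^2\asymp\ell^{2-H}\int_{-\pi}^{\pi}|\hat c(x)|^2|x|^{H-1}dx$.*
3. *For such $\psi$ and some $c_1>0$, $E|\sum\psi_t(Y_t/\mu-1-W_t)|^2\lesssim\ell^{-c_1}\|\psi\|^2$.*
4. *Let $\phi$ be supported on an interval of length $2L$, and let $h\ge4$. Suppose either that $\psi$ is supported on a translate of that interval by at least $hL$, or that $\psi$ is $\ell$-step with $\ell\ge h^2L$. Then $|\operatorname{corr}(W(\phi),W(\psi))|\lesssim h^{-H/2}$.*

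Estimates of the first and last kinds appear in Adenstedt (1974) and Bai and Taqqu (2017).

*Proof.* Part 1 follows from Parseval's identity, the Cauchy–Schwarz inequality with weight $f$, and $|\hat g(\omega)|\lesssim\min(|g|_1,|\nabla g|_1/|\omega|)$.

If $\psi$ is $\ell$-step, then $|\hat\psi(\omega)|^2\sin^2(\omega/2)$ has period $2\pi/\ell$. Summing over periods gives, for fixed $0<H'<1$ and all $\omega_0\ge\pi/\ell$,
$$
\int_{\omega_0<|\omega|\le\pi}|\hat\psi|^2|\omega|^{H'-1}\lesssim(\ell\omega_0)^{H'-2}\int_{|\omega|\le\pi/\ell}|\hat\psi|^2|\omega|^{H'-1}. \tag{A.3}
$$
Taking $H'=H$ and $\omega_0=\pi/\ell$ proves part 2.

The sequence $Y_t/\mu-1-W_t$ is centered, with covariance $\mu^{-1}1_{\{t=0\}}+e^{\gamma(t)}-1-\gamma(t)$. This is a mixture of geometric sequences of order $t^{-2H}$. Its spectral density is therefore $O(|\omega|^{H'-1})$ for $H<H'<\min(1,2H)$. Now (A.3) gives part 3 with $c_1=H'-H$.

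In the first case of part 4, insert $\gamma(t)=\int r^{|t|}d\nu$ and apply part 1 to the geometric sequences on the two intervals. The correlation is $O(L^H\gamma(\lfloor (h-2)L\rfloor))=O(h^{-H})$.

In the second case, split the spectral integral at $\omega_0=1/(hL)$. Part 1 gives $|\hat\phi(\omega)|^2\lesssim L^H\|\phi\|^2$ for $|\omega|\le\omega_0$. So a fraction $O(h^{-H})$ of $\|\phi\|^2$ lies below $\omega_0$. By (A.3), a fraction $O(h^{H-2})$ of $\|\psi\|^2$ lies above it. Apply Cauchy–Schwarz on each range. ∎

### B. Canonical correlations of past and future

Let $H<1$ and put $n=\lceil(\log T)^{6/5}\rceil$. Take $m$ consecutive block sums of $W$, each of length $\ell$, on each side of a cut, where $m\ell\le T$. Order them outward from the cut.

The two resulting vectors have the same covariance matrix $\Gamma$. Their cross-covariance $\Xi$ is nonnegative definite, because $\gamma(s+t+1)=\int r\,r^sr^t\,d\nu$. Let $\rho_1\ge\rho_2\ge\cdots\ge0$ be the eigenvalues of $\Gamma^{-1}\Xi$, and put $b_i=(1+\rho_i)/(1-\rho_i)$.

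**Lemma B.1.** *Uniformly in $\ell$ and $m$,*
$$
1\le b_i\le C,\qquad \prod_ib_i\asymp m^{2\theta},\qquad \prod_{i>n}b_i\le C .
$$

*Proof.* If a spectral density is comparable to $|\omega|^{s}$ with $|s|<1$, the maximal correlation between past and future is less than one [Helson and Szegő (1960)]. This gives the first claim.

For the second, put $\Delta_m=\prod b_i=\det(\Gamma+\Xi)/\det(\Gamma-\Xi)$. It is nondecreasing in $m$, by interlacing. The matrices $\Gamma\pm\Xi$ are the covariances of the sum and the difference of our two vectors, divided by $\sqrt2$. The sum and the difference are independent. Conditioning the outermost pair of blocks on the inner blocks therefore gives
$$
\Delta_m/\Delta_{m-1}=(1+\alpha_{2m-1})/(1-\alpha_{2m-1}),
$$
where $\alpha_j$ are the partial autocorrelations of the block sums.

Let $\varphi_j$ be the orthonormal polynomials of the block sums scaled by $\ell^{H/2-1}$. The Durbin–Levinson recursion gives, for $z=\pm1$,
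$$
\varphi_j(z)^2=\varphi_{j-1}(z)^2\,\frac{1-z^j\alpha_j}{1+z^j\alpha_j}.
$$
Hence $\varphi_j(-1)^2=\Delta_{\lceil j/2\rceil}^2\,\varphi_j(1)^2$.

The sum $\mathcal K_m(z)=\sum_{j<m}\varphi_j(z)^2$ is the maximum of $(\sum_{j<m}c_jz^j)^2$ over linear combinations of the scaled block sums with unit variance. We have
$$
\mathcal K_m(1)\asymp m^H,\qquad \mathcal K_m(-1)\asymp m .
$$
The upper bounds follow from parts 1 and 2 of Lemma A.1. For the lower bounds, take $c_j$ proportional to $z^j$. The second claim now follows from
$$
\mathcal K_{2m}(-1)\le\Delta_m^2\mathcal K_{2m}(1),\qquad
\Delta_m^2\{\mathcal K_{Bm}(1)-\mathcal K_{2m}(1)\}\le\mathcal K_{Bm}(-1),
$$
with $B$ a large constant.

For the third claim it suffices to bound $\sum_{i>n}\rho_i$, and by interlacing we may take $\ell=1$. For any subspace $\mathcal V$ of dimension at most $n$,
$$
\sum_{i>n}\rho_i\le\int\operatorname{dist}^2\big((r^t)_{0\le t<m},\mathcal V\big)\,\nu(dr),
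$$
where distance is measured in the norm $(g^\top\Gamma^{-1}g)^{1/2}$.

Let $\mathcal V$ be spanned by the $\beta_{j,i}$ with $2^j\le T$ and $i<i_0=\lceil\log\log T\rceil$. By Lemma A.1(1), every $\beta_{j,i}$ has squared norm $O(2^{jH})$. Thus (A.2) shows that each band with $2^j\le T$ contributes $O(4^{-i_0})$. The remaining bands have total mass $O(T^{-H})$, and there $(r^t)$ has squared norm $O(T^H)$. The total is $O(1)$. ∎

### C. Proofs of Theorems 3.1 and 3.2

Suppose that $\ell$ and $m$ both exceed a fixed positive power of $T$. Let $U^\circ,V^\circ\in\mathbb R^n$ be the first $n$ canonical variables of the past and the future. Scale them so that
$$
A^\circ=\frac{U^\circ+V^\circ}{\sqrt2}\sim N(0,\operatorname{diag}b_i),\qquad D^\circ=\frac{U^\circ-V^\circ}{\sqrt2}\sim N(0,I).
$$
Define the statistics $U,V,A,D$ by substituting $Y_t/\mu-1$ for $W_t$.

Put $\eta=n^{4/5}=o(\log T)$ and $d=\lceil\sqrt n\rceil$. Call the cut *typical* if
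$$
|D|^2\le n+\eta,\qquad\Big|\sum A_i^2/b_i-n\Big|\le\eta .
$$
By Lemma A.1(3) and Chebyshev's inequality,
$$
P(\text{the cut is typical and }|A-A^\circ|\le1)\to1. \tag{C.1}
$$

Fix a $1/n$-net $\mathcal P$, in operator norm, of the orthogonal projections of rank $d$, with $\log|\mathcal P|\lesssim n^2\log n$. For $\Pi\in\mathcal P$, write $\Pi^\perp=I-\Pi$ and set
$$
E(\Pi)=\Big\{x:\ |\Pi^\perp x|^2\le n+3\eta,\ \ \Big|\sum x_i^2/b_i-n\Big|\le\eta\Big\}.
$$
Let $E^+(\Pi)$ be its 1-neighborhood.

**Lemma C.1.**

1. *For every law $\mathsf B$ on $\mathbb R^n$ there is $\Pi\in\mathcal P$ with the following property. Whenever $V\sim\mathsf B$ is independent of $U$, the probability that the cut is typical and $A\notin E(\Pi)$ is at most $Cn^{-1/10}$.*
2. *For every $\Pi\in\mathcal P$, $P(A^\circ\in E^+(\Pi))\le m^{-\theta}e^{C\eta}$.*

*Proof.* At a typical cut, $|U|^2+|V|^2\le Cn$. Let $\Pi_0$ project onto the top $d$ eigenvectors of $\int_{|v|^2\le Cn}vv^\top\mathsf B(dv)$. The remaining eigenvalues are at most $Cn/d$. Conditioning on $U$ and using Chebyshev's inequality,
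$$
\Pr\big(\text{typical},\ |\langle U,\Pi_0^\perp V\rangle|>\eta/2\big)\lesssim\frac{n^2}{d\eta^2}\le n^{-1/10}.
$$
Replacing $\Pi_0$ by a nearest $\Pi\in\mathcal P$ changes the inner product by $O(1)$. Part 1 follows from the identity
$$
|\Pi^\perp A|^2=|\Pi^\perp D|^2+2\langle U,\Pi^\perp V\rangle .
$$

On $E^+(\Pi)$ we have $|x|\lesssim\sqrt n$ and $\sum x_i^2/b_i\ge|\Pi^\perp x|^2-C\eta$. Integrating the density of $A^\circ$ separately over $\Pi^\perp x$ and $\Pi x$ gives at most
$$
\prod_{i\le n}b_i^{-1/2}\,e^{C\eta}\,(C\sqrt n)^d .
$$
Lemma B.1 and $d\log n=O(\eta)$ give part 2. ∎

**Proof of Theorem 3.1.** For the first assertion we may assume $\varepsilon\le\theta$. Use the middle cut, with $\ell=\lceil T^\varepsilon\rceil$ and $m=\lfloor T/(2\ell)\rfloor$. Given a mixture $Q$ of $k$ product laws, choose $\Pi_1,\dots,\Pi_k$ by Lemma C.1(1).

Consider the event that the cut is typical and $A\notin\bigcup_sE(\Pi_s)$. Its $Q$-probability is $O(n^{-1/10})$. By (C.1) and Lemma C.1(2), its $P$-probability is at least $1-o(1)-km^{-\theta}e^{C\eta}$, which tends to one.

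For the second assertion, take $\ell=1$ and keep all $T/2$ canonical coordinates. Write $A_i^\circ=\sqrt2Z_i+g_i$, where $Z_i\sim N(0,(b_i-1)/2)$ and $g_i\sim N(0,1)$ are independent of each other and of $D^\circ$. Given $Z$, the two halves of $W$ are independent, and hence so are the two halves of $Y$.

The information density between $Z$ and $W$ is
$$
\iota=\tfrac12\sum_i\big(\log b_i-g_i^2+(A_i^\circ)^2/b_i\big).
$$
By Lemma B.1, its mean is $\theta\log T+O(1)$ and its variance is $\sum(1-1/b_i)=O(\log T)$.

Draw $k$ independent copies of $Z$ and average the corresponding conditional laws of $W$. The soft covering lemma [Wyner (1975); Cuff (2013)] bounds the expected total variation error by $P(\iota>x)+\frac12(e^x/k)^{1/2}$, for any $x$. Take $x=(\theta+\varepsilon/2)\log T$. Passing from $W$ to $Y$ cannot increase the error. ∎

**Proof of Theorem 3.2.** *The statistic.* Fix a large integer $q$. Put
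$$
G=\lfloor T^{1/(q+2)}\rfloor,\qquad h=\lfloor G^{1/q}\rfloor,\qquad m=\lfloor G/h^2\rfloor .
$$
At level $i=1,\dots,q$, use the construction above with $\ell_i=hG^i$. The window on each side of the cut has length $m\ell_i\le G^{i+1}/h=o(T)$. This gives vectors $A_{i,t}$ and sets $E_i(\Pi)$ for all but $o(T)$ cuts $t$.

Call a cut typical if it is typical at every level. Say that $(\Pi_1,\dots,\Pi_q)\in\mathcal P^q$ *covers* $t$ if $A_{i,t}\in E_i(\Pi_i)$ for all $i$. Let $\hat k$ be the least number of tuples that together cover all but at most $T/4$ of the typical cuts.

*Validity.* Under $Q\in\mathcal H_k$, the law of the future given the current state and the past depends only on that state. Lemma C.1(1) therefore assigns one tuple to each state. The expected number of typical cuts not covered by the tuple of their state is $O(Tn^{-1/10})$. Markov's inequality gives $Q(\hat k>k)=O(n^{-1/10})$, uniformly in $k$ and $Q$.

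*Power.* Fix a tuple, and let $X$ count the cuts with $A^\circ_{i,t}\in E_i^+(\Pi_i)$ for all $i$. By Lemma C.1(2), each of these individual conditions has probability at most $p=G^{-\theta}h$. Note that $Gp\ge1$.

Let $u=n^3$, and expand $EX^u$ as a sum over $(t_1,\dots,t_u)$. Put $d_j=\min_{l<j}|t_j-t_l|$, with $d_1=\infty$. Retain the condition at level $i$ and cut $t_j$ only if $d_j\ge G^{i+1}$.

By Lemma A.1(4), any two retained Gaussian vectors have canonical correlation $O(h^{-H/2})$, a negative power of $T$. Their number, their dimensions and their norms on the sets $E_i^+$ are bounded by powers of $\log T$. On those sets, their joint density is therefore at most twice the product of their densities. So the summand is at most $2p^{v}$, where $v$ is the number of retained conditions.

Given the earlier cuts, at most $CuG^{i+2}$ choices of $t_j$ retain exactly $i$ conditions, for $0\le i\le q$. Summing successively over $t_u,\dots,t_1$ gives
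$$
EX^u\le2\Big(Cu\sum_{i=0}^qG^{i+2}p^i\Big)^u\le2(C'uTp^q)^u .
$$
Hence $P(X>eC'uTp^q)\le2e^{-u}$. Since $|\mathcal P|^qe^{-u}\to0$, the bound $X\le eC'uTp^q$ holds for all tuples simultaneously, with probability tending to one.

By (C.1), with probability tending to one, at least $3T/4$ cuts are typical and satisfy $|A_{i,t}-A_{i,t}^\circ|\le1$ at every level. At least $T/2$ of them must be covered. Thus
$$
\hat k\gtrsim p^{-q}/u\ge G^{q\theta-1}/u .
$$
For large $q$, this gives $\hat k\ge T^{\theta-\varepsilon}$. ∎

### D. Proof of Theorem 3.3

Let $S_\tau$ be the hidden state under $Q\in\mathcal H_k$, and put $g(s)=E_Q(\bar G_\tau\mid S_\tau=s)$. The average of $\bar F_\tau g(S_\tau)^\top$ has rank at most $k$. Since $t_m=T^{o(1)}$, the windows are disjoint, and the matrices $\bar F_\tau(\bar G_\tau-g(S_\tau))^\top$ are martingale differences. Their average has mean squared Frobenius norm $O(T^{1/4}/\sqrt T)$. Weyl's and Chebyshev's inequalities give the first assertion.

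Now work under $P$. Let $\Sigma_{ij}=\gamma(t_i+t_j-1)$, $z_i=t_i+(1/a-1)/2$ and $y_i=\log z_i$. The beta integral gives
$$
\Sigma_{ij}=\frac{a^{-H}(z_iz_j)^{-H/2}}{2\pi\Gamma(H)}\int_{\mathbb R} e^{i\xi(y_i-y_j)}\,|\Gamma(H/2+i\xi)|^2\,d\xi ,
$$
where $\Gamma$ now denotes the gamma function.

We have $|\Gamma(H/2+i\xi)|^2\gtrsim e^{-4|\xi|}$, and the $y_i$ are separated by at least $\delta=1/(2\sqrt m)$. For $\delta$-separated points, the inequality of Ingham (1936) states that
$$
\int_{|\xi|\le2\pi/\delta}\Big|\sum_j c_je^{i\xi y_j}\Big|^2d\xi\gtrsim\delta^{-1}\sum_j|c_j|^2 .
$$
Since $z_i\le e^{C\sqrt m}$, it follows that $\Sigma\succeq\kappa I$ with $\kappa=e^{-C\sqrt m}$.

The matrix $R=EF_\tau G_\tau^\top$ has entries $w_\alpha w_\beta\exp(1_\alpha^\top\Sigma1_\beta)$, where $w_\alpha=E\prod_{i\in\alpha}Y_{t_i}\ge\mu^{|\alpha|}$. By the Schur product theorem,
$$
\big(\exp(1_\alpha^\top\Sigma1_\beta)\big)_{\alpha,\beta}\succeq\big(e^{\kappa|\alpha\cap\beta|}\big)_{\alpha,\beta}
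=\begin{pmatrix}1&1\\1&e^\kappa\end{pmatrix}^{\otimes m}\succeq(\kappa/4)^mI .
$$
So the smallest singular value of $R$ is at least $e^{-Cm^{3/2}}$.

Next, $\sum_{i,j}\gamma(t_i-t_j)\lesssim\sum_{i,j}e^{-H|i-j|/\sqrt m}\lesssim m^{3/2}$. Poisson and lognormal moments then give $E|F_\tau|^4+E|G_\tau|^4\le e^{Cm^{3/2}}$. The truncation therefore causes a bias of at most $e^{Cm^{3/2}}T^{-1/16}$.

For jointly Gaussian vectors, the maximal correlation equals the canonical correlation [Kolmogorov and Rozanov (1960)]. For two of our windows it is at most $Ct_mT^{-H/2}/f(\pi)$. The same bound holds for the counts, since they are conditionally independent. Hence
$$
E\|\hat R-E\hat R\|_F^2\le e^{Cm^{3/2}}\big(T^{-1/2}+t_mT^{-H/2}\big).
$$
Finally, $m^{3/2}\le c_0^{3/2}\log T$. For small $c_0$, all $2^m$ singular values of $\hat R$ therefore exceed $T^{-1/16}$ with probability tending to one. ∎

### E. Proof of Theorem 4.1

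Say that a countable-valued sequence $S$ *splits* $Y'$ if, for each $t$, the families $(S_s,Y'_s)_{s\le t}$ and $(S_s,Y'_s)_{s>t}$ are independent given $S_t$.

**Lemma E.1.** *Let $(S,Y')$ be stationary. Suppose that*

- *$S$ splits $Y'$, and $Y'_t$ is mixed Poisson given $(S_{t-1},S_t)$;*
- *the law of $(Y_1',\dots,Y_T')$ is within total variation $O(T^{-2})$ of $P$;*
- *some set of $k$ states has probability $1-O(T^{-3})$.*

*Then some stationary Poisson model with at most $k^2e^{C\sqrt{\log T}}$ states is within $O(T^{-2})$ of $P$.*

*Proof.* The pairs $(S_{t-1},S_t)$ form the hidden chain of a stationary hidden Markov model for $Y'$. Merge into one state all pairs that involve a state outside the given set. Take the stationary Markov chain with the resulting two-dimensional marginals. Paths that avoid the merged state keep their probabilities, so the error is $O(T^{-2})$.

For a suitable integer $y\le e^{C\sqrt{\log T}}$ we have $P(\max_tY_t>y)=O(T^{-2})$. By Carathéodory's theorem, each emission law agrees on $\{0,\dots,y\}$ with a mixture of $y+2$ Poisson laws. Subdivide each state accordingly. Records whose maximum is at most $y$ keep their probabilities. ∎

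Both constructions use the following identity. For a mesh $R>0$ and $p\in\mathbb Z$, put
$$
\Lambda_p(x)=(1-|x/R-p|)_+,\qquad u(x)=\tfrac12R^2\sum_pp^2\Lambda_p(x).
$$
We have $\sum_p\Lambda_p=1$ and $\sum_ppR\Lambda_p(x)=x$. Hence, for $\sigma=\pm1$,
$$
\sigma xy+u(x)+u(y)=\frac{R^2}2\sum_{p,p'}(p+\sigma p')^2\Lambda_p(x)\Lambda_{p'}(y)\le x^2+y^2+R^2. \tag{E.1}
$$
Every summand is a product of nonnegative functions of $x$ and of $y$. This allows us to replace Gaussian interactions by Poisson counts, as in the random-current representation of the Ising model [Aizenman (1982)].

*Step 1: a pyramid with local interactions.* We use a multiscale synthesis in the spirit of Meyer, Sellan and Taqqu (1999). Put $H_0=\min(H,1/2)$, and work on a circle of length $N=2^{j_*}\asymp T^{4/H_0}$.

Level $j$, for $0\le j\le j_*$, consists of the sites in $\{1,\dots,N\}$ divisible by $2^j$. Its frequencies are $\Omega_j=(2\pi/N)\mathbb Z\cap(-\pi2^{-j},\pi2^{-j}]$. A field on level $j$ has *spectrum* $g$ if its covariance at lag $t$ is $N^{-1}\sum_{\omega\in\Omega_j}g(\omega)e^{i\omega t}$.

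Set $c_0=0$, $c_j=f(2^{1-j}\pi)$ for $j\ge1$, and $a_j=c_{j+1}-c_j$. By (A.1),
$$
v_j:=2^{-j}a_j\asymp2^{-jH}.
$$
Also $f-c_j\ge a_j$ for $|\omega|\le\pi2^{-j}$.

Choose smooth even functions $\chi$ and $\zeta$ with values in $[0,1]$. Let $\chi=1$ near 0, with support in $[-\pi/4,\pi/4]$. Let $\zeta=1$ on $[-\pi/2,\pi/2]$, with support in $(-\pi,\pi)$. Write $\chi_j(\omega)=\chi(2^j\omega)$ and $\zeta_j(\omega)=\zeta(2^j\omega)$. Define $f_0=f$ and
$$
f_j=\zeta_j(f-c_j)+(1-\zeta_j)a_j\quad(j\ge1),\qquad g_j=(1-\chi_j^2)f_j+\chi_j^2a_j\quad(j\ge0).
$$
Then $f_j=g_j+\chi_j^2f_{j+1}$ away from zero. By (A.1), the functions $x\mapsto g_j(2^{-j}x)/a_j$ are smooth on the circle and at least 1. They and their derivatives of each order are bounded uniformly in $j$.

Let $\xi_j$ be independent centered Gaussian fields with spectra $g_j$. Let $\mathsf P_j$ be the map from level $j+1$ to level $j$ that sends $e^{i\omega t}$ to $\chi_j(\omega)e^{i\omega t}$ for $\omega\in\Omega_{j+1}$. Define
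$$
x_{j_*}=\xi_{j_*},\qquad x_j=\mathsf P_jx_{j+1}+\xi_j .
$$
By downward induction, $x_j$ has spectrum $f_j$ away from zero, and $a_j+\dots+a_{j_*}$ at zero.

The covariance of $x_0$ is thus a Riemann sum for $\gamma$. Since $f$ is monotone and $O(\omega^{H_0-1})$, the error at lags up to $T$ is $O(TN^{-H_0})$. Since $f\ge f(\pi)$, Pinsker's inequality shows that $T$ consecutive values of $x_0$ are within total variation $O(T^2N^{-H_0})=O(T^{-2})$ of $(W_1,\dots,W_T)$.

Collect all the variables $x_j(t)/\sqrt{v_j}$ into one vector $(z_\alpha)$. Each index $\alpha$ has a level $j(\alpha)$ and a site. We need two properties of this vector.

First, monotonicity of $f$ and (A.1) give $\operatorname{var}x_j(t)\lesssim v_j$. For $i>j$, the field $x_j$ is a filtered copy of $x_i$, of no larger variance, plus a field independent of $x_i$. Therefore
$$
|\operatorname{cov}(z_\alpha,z_\beta)|\lesssim2^{-|j(\alpha)-j(\beta)|H/2}. \tag{E.2}
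$$

Second, the joint density is the product of the densities of the increments $x_j-\mathsf P_jx_{j+1}$ and of $x_{j_*}$. So the precision matrix $J$ of $z$ couples only equal or adjacent levels. The symbols $\chi$ and $a_j/g_j(2^{-j}\cdot)$ are uniformly smooth, which gives
$$
|J_{\alpha\beta}|\lesssim\big(1+2^{-j(\alpha)}\operatorname{dist}(\alpha,\beta)\big)^{-10}, \tag{E.3}
$$
where the distance between sites is measured on the circle.

*Step 2: discrete states.* Take $R=1$. Consider each unordered pair $\alpha,\beta$ at different sites with $J_{\alpha\beta}\ne0$, and each $p,p'\in\mathbb Z$. Given $z$, attach to $e=(\alpha,\beta,p,p')$ an independent Poisson count $Z_e$ with mean
$$
m_e=\tfrac12|J_{\alpha\beta}|\,(p-p'\operatorname{sgn}J_{\alpha\beta})^2\,\Lambda_p(z_\alpha)\Lambda_{p'}(z_\beta).
$$
By (E.1), the factor $\exp(-\sum_e m_e)$ cancels all Gaussian interactions between different sites. The joint density of $(z,Z)$ is therefore a product of single-site factors times $\prod_em_e^{Z_e}/Z_e!$.

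Let $S_t$ list the counts $Z_e$ whose two sites lie on opposite sides of the cut $t$ in $\{1,\dots,N\}$. It has finitely many nonzero entries. Each $m_e$ is a function of $z_\alpha$ times a function of $z_\beta$. Hence, given $S_t$, the density factors into a left part and a right part. Thus $S$ splits the Poisson counts $Y'$ generated from $x_0$.

*Step 3: counting the states.* Fix a cut. Put $\omega_\alpha=\sum_\beta|J_{\alpha\beta}|^{2/5}$, summing over $\beta$ on the other side of the cut. By (E.3), the sum of $\omega_\alpha$ over any one level is $O(1)$. Give each state the weight
$$
w(S_t)=\prod_{e:\,Z_e>0}|J_{\alpha\beta}|^{-1/5}(1+|p|)(1+|p'|)\,Z_e ,
$$
where $e$ ranges over the entries of $S_t$. Summing over all possible states,
$$
\sum_Sw(S)^{-2}\le\exp\Big(C\sum_\alpha\omega_\alpha\Big)\le N^C. \tag{E.4}
$$

Given $z$, each pair $\alpha,\beta$ has at most four nonzero means $m_e$. Each contributes to $E(w\mid z)$ a factor of at most $1+C|J_{\alpha\beta}|^{4/5}(1+z_\alpha^2+z_\beta^2)^2$. Using $\log(1+x)\le\sqrt x$, we obtain
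$$
E(w(S_t)\mid z)\le\exp\Big\{C\sum_\alpha\omega_\alpha(1+z_\alpha^2)\Big\}.
$$

The Gaussian quadratic form $\sum\omega_\alpha z_\alpha^2$ has mean $O(\log N)$. Its eigenvalues are at most $\max_\alpha\sum_\beta|\operatorname{cov}(z_\alpha,z_\beta)|\,\omega_\beta$, which is $O(1)$ by (E.2). So it is at most $C\log N$ with probability at least $1-1/N$.

By Markov's inequality, $w(S_t)\le N^{C'}$ with probability at least $1-2/N$. By (E.4), at most $N^{2C'+C}$ states satisfy this bound.

*Step 4: stationarity.* Concatenate independent copies of this construction of length $N$. Start at a uniformly distributed phase, and include the phase in the state. A window of length $T$ meets two copies with probability at most $T/N$. Lemma E.1 now applies with $k=N^{O(1)}=T^{O(1)}$. ∎

### F. Proof of Theorem 4.2

*Step 1: the precision is a mixture of exponentials.* As a function of $x=\cos\omega$, $f$ maps the upper half-plane into itself, and is positive and analytic on $(-\infty,1)$. The Nevanlinna representation of $-1/f$ is therefore
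$$
-1/f=c+c'x+\int_{[1,\infty)}\Big(\frac1{y-x}-\frac1y\Big)\sigma(dy),\qquad c'\ge0,\quad \sigma\ge0 .
$$
There is no atom at 1, because $1/f$ is bounded on $[-1,1)$. For $y=(r+1/r)/2$,
$$
\frac1{y-\cos\omega}=\frac{2r}{1-r^2}\sum_tr^{|t|}e^{i\omega t}.
$$
Consequently the precision matrix of $W$ has off-diagonal entries $-\kappa(|s-t|)$, where $\kappa(t)=\int_{[0,1)} r^{t-1}\nu'(dr)$ for a finite positive measure $\nu'$.

Fix $0<\delta<H-2$. Since $\sum t^{1+\delta}\gamma(t)<\infty$ and $f>0$, Wiener's lemma with polynomial weights gives $\sum t^{1+\delta}\kappa(t)<\infty$. Hence $\nu'[r_j,1)\lesssim2^{-(2+\delta)j}$.

Let $B_j$ be the matrix on $\{0,1,\dots\}$ with $B_j(i,i)=r_j$, $B_j(i,i-1)=2^{-j}$ and all other entries zero. Then $B_j^t(i,0)=\beta_{j,i}(t)$, and (A.2) gives
$$
\kappa(t)=\sum_{j,i}c_{j,i}\,B_j^{t-1}(i,0),\qquad 0\le c_{j,i}\lesssim2^{-i-(2+\delta)j}. \tag{F.1}
$$

*Step 2: particles.* Take the mesh $R=C_1\sqrt{\log T}$, and put $h_p(y)=\frac12R^2\sum_{p'}(p+p')^2\Lambda_{p'}(y)$.

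A *particle* has endpoints $s<t$, a scale $j$, a label $p$, and phases $i_s,\dots,i_{t-1}$ with $i_{t-1}=0$. Given $W$, let the particles form a Poisson process with intensity
$$
\Lambda_p(W_s)\;c_{j,i_s}\prod_{\tau=s}^{t-2}B_j(i_\tau,i_{\tau+1})\;h_p(W_t).
$$
By (E.1) and (F.1), the total intensity with endpoints $s,t$ is $\kappa(t-s)\{W_sW_t+u(W_s)+u(W_t)\}$.

At a cut $\tau$ with $s\le\tau<t$, the particle has *type* $(j,i_\tau,p)$. Let $S_\tau$ record the number of particles of each type. Their total number has finite mean, because $\sum t\kappa(t)<\infty$. Thus $S$ is countable-valued, and $(S,Y)$ is stationary.

We claim that $S$ splits $Y$. First restrict the precision matrix and the particles to a finite interval. Given $W$, the number $Z_e$ of particles of type $e$ at the cut $\tau$ is Poisson. Its mean has the product form $m_e^-(W_{\le\tau})\,m_e^+(W_{>\tau})$. Given also these numbers, the left and right parts of the particles are independent samples, with laws depending only on $W_{\le\tau}$ and on $W_{>\tau}$ respectively.

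The factor $\exp(-\sum_em_e^-m_e^+)$ cancels the Gaussian interaction across the cut. The remaining factor $\prod_e(m_e^-m_e^+)^{Z_e}/Z_e!$ separates into left and right parts. This proves the claim on a finite interval.

As the interval grows, the Gaussian fields converge to $W$ in finite-dimensional distributions, with bounded variances, because the precision operator is bounded above and below. The expected number of particles longer than $L$ at a given cut tends to zero as $L\to\infty$, uniformly in the interval. Hence $(S,Y)$ converges in finite-dimensional distributions. These variables are discrete, so their conditional independence passes to the limit.

*Step 3: counting the states.* For large $C_1$, the expected number of particles at a given cut that have an endpoint with $|W|>R$ is $O(T^{-3})$. All other particles have $p\in\{-1,0,1\}$.

Since $\sum_tB_j^t(i,i')=2^j$ for $i\ge i'$, the conditional mean number of these other particles of type $(j,i,p)$ is at most
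$$
2R^2\,4^j\sum_{i'\ge i}c_{j,i'}\lesssim R^2\,2^{-i-\delta j}.
$$
Give such a particle the energy $1+i+j$, and let $\mathcal E$ be their total energy. For small $c>0$, the Poisson moment generating function gives $Ee^{c\mathcal E}\le e^{CR^2}$. Hence $\mathcal E\le C\log T$ with probability $1-O(T^{-3})$.

There are $3l$ types of energy $l$. For any $0<s<1$, the number of states with energy at most $C\log T$ is therefore at most
$$
e^{sC\log T}\prod_{l\ge1}(1-e^{-sl})^{-3l}\le\exp\big(sC\log T+Cs^{-2}\big).
$$
This is the classical estimate for plane partitions. Taking $s=(\log T)^{-1/3}$ gives $\exp\{C(\log T)^{2/3}\}$, and Lemma E.1 completes the proof. ∎

## References

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* **2** 1095–1107.

Aizenman, M. (1982). Geometric analysis of $\varphi^4$ fields and Ising models. *Comm. Math. Phys.* **86** 1–48.

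Bai, S. and Taqqu, M. S. (2017). On the validity of resampling methods under long memory. *Ann. Statist.* **45** 2365–2399.

Bayer, C. and Breneis, S. (2023). Markovian approximations of stochastic Volterra equations with the fractional kernel. *Quant. Finance* **23** 53–70.

Beylkin, G. and Monzón, L. (2010). Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* **28** 131–149.

Carmona, P., Coutin, L. and Montseny, G. (2000). Approximation of some Gaussian processes. *Stat. Inference Stoch. Process.* **3** 161–171.

Crutchfield, J. P. and Feldman, D. P. (2003). Regularities unseen, randomness observed. *Chaos* **13** 25–54.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* **59** 7071–7096.

Gilbert, E. J. (1959). On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.* **30** 688–697.

Helson, H. and Szegő, G. (1960). A problem in prediction theory. *Ann. Mat. Pura Appl.* **51** 107–138.

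Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* **41** 367–379.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5** 204–208.

Kou, S. C. and Xie, X. S. (2004). Generalized Langevin equation with fractional Gaussian noise. *Phys. Rev. Lett.* **93** 180603.

Lehéricy, L. (2019). Consistent order estimation for nonparametric hidden Markov models. *Bernoulli* **25** 464–498.

Li, L. M. (2006). Some notes on mutual information between past and future. *J. Time Ser. Anal.* **27** 309–322.

Marzen, S. E. and Crutchfield, J. P. (2016). Statistical signatures of structural organization: The case of long memory in renewal processes. *Phys. Lett. A* **380** 1517–1525.

Meyer, Y., Sellan, F. and Taqqu, M. S. (1999). Wavelets, generalized white noise and fractional integration. *J. Fourier Anal. Appl.* **5** 465–494.

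Satpathy, S. and Cuff, P. (2015). Gaussian secure source coding and Wyner's common information. In *Proc. IEEE Int. Symp. Inform. Theory*.

Verstraete, F. and Cirac, J. I. (2006). Matrix product states represent ground states faithfully. *Phys. Rev. B* **73** 094423.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21** 163–179.

Yu, L. and Tan, V. Y. F. (2018). Wyner's common information under Rényi divergence measures. *IEEE Trans. Inform. Theory* **64** 3616–3632.

Zhang, T. and Kou, S. C. (2010). Nonparametric inference of doubly stochastic Poisson process data via the kernel method. *Ann. Appl. Stat.* **4** 1913–1941.
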